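\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\bigO}{\mathcal O}

\title{Constrained Online Convex Optimization with Memory\\ via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization with memory, the loss and the constraint of each round depend on the current decision and the $m$ preceding ones. Abdullah, Iosifidis, Elayoubi and Chahed obtained regret $\bigO(m^{3/2}\sqrt{T\log T})$ and cumulative constraint violation $\bigO(\max\{T^{3/4},m^{3/2}\sqrt{T\log T}\})$ for this problem. We give a short, self-contained proof that these rates are attainable. Once the penalized loss is divided by its own multiplier, gradient descent can run with a constant step. The cost of memory is then immediate, and one telescoping sum bounds both metrics. The argument even gives the better rates $\bigO(m\sqrt T)$ and $\bigO(m\sqrt T\log T)$. We also give a direct proof for the step size and penalty of the original theorem, and show that a normalization made in its original proof is necessary.
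\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner commits to a point $x_t$ of a convex set and only then sees the convex loss of round $t$. Its regret compares its total loss with that of the best fixed point \cite{zinkevich}. Two extensions make the model suitable for systems with a state and a budget. In OCO with memory, the loss depends on the window $x_{t-m},\dots,x_t$ \cite{anava}. In constrained OCO (COCO), each round also reveals a constraint $g_t\le0$, and the learner must keep the cumulative constraint violation (CCV) small.

Abdullah, Iosifidis, Elayoubi and Chahed \cite{source} combine the two in the problem \texttt{COCO-M}$^2$, where both losses and constraints have memory. Their main result \cite[Theorem~1]{source} is that gradient descent on a penalized loss has regret and CCV
\begin{equation}\label{eq:target}
\R_T^{mc}=\bigO\big(m^{3/2}\sqrt{T\log T}\big),\qquad
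\V_T^{mc}=\bigO\big(\max\{T^{3/4},\,m^{3/2}\sqrt{T\log T}\}\big).
\end{equation}
The difficulty is that memory requires slowly moving iterates, while the gradient of the penalized loss $f_t+w_tg_t^+$ grows with the multiplier $w_t$. The proof in \cite{source} uses an adaptive step, and most of it goes into estimating how far the iterates then move.

\textbf{Contributions.} We avoid this difficulty by descending on $f_t/w_t+g_t^+$ with a constant step. Since $w_t\ge1$, every move is short by construction. The analysis needs only the one-step inequality of gradient descent, the bound $1-z\le e^{-z}$ and the triangle inequality. It yields (Theorem~\ref{thm:main})
\[
\R_T^{mc}=\bigO\big(m\sqrt T\big),\qquad \V_T^{mc}=\bigO\big(m\sqrt T\log T\big),
\]
which implies \eqref{eq:target} for all $1\le m\le T$, with the same assumptions, feedback and benchmark. The result of \cite{source} for memory-less constraints follows in the same way (Theorem~\ref{thm:single}).

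The statement in \cite{source} also names a particular step size and penalty. We therefore prove \eqref{eq:target} for that tuning as well (Theorem~\ref{thm:adaptive}), again from one potential. The separate results of \cite{source} on predictions, which assume separable linear functions, are not treated here. All proofs are in the Appendix, and none of them invokes a known regret bound.

\section{Related work}

\paragraph{COCO Bounds.} Sinha and Vaze \cite{sinha} obtain regret $\bigO(\sqrt T)$ and CCV $\bigO(\sqrt T\log T)$ without memory, by running AdaGrad \cite{duchi,mcmahan} on a penalized loss. We borrow two ideas from them: a multiplier that is exponential in the violation, and the use of a trivial lower bound on regret to bound the CCV. Recent variants \cite{yu,aggarwal} also use exponential penalties. Any adaptive method shrinks its step as the multiplier grows; the closest precedent we know for dividing by the multiplier is the doubling estimate of the surrogate's Lipschitz constant in \cite{wang}. Projecting onto the intersection of all revealed constraints gives CCV $\bigO(\sqrt T)$ in fixed dimension \cite{sarkar}, whereas \eqref{eq:target} and our bounds are dimension-free.

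\paragraph{Memory.} The passage from a memory-less bound to a bound with memory, through the movement of the iterates, is due to Anava, Hazan and Mannor \cite{anava}. Kumar, Dean and Kleinberg \cite{kumar} show that the unconstrained minimax regret for Lipschitz losses has order $m\sqrt T$, and we balance the step as they do. With adversarial constraints, Liu, Yang and Ying \cite{liu} obtained $\widetilde\bigO(T^{2/3})$ for both metrics in non-stochastic control.

\paragraph{Optimism.} A sequel \cite{sequel} to \cite{source} handles predictions and dynamic benchmarks. For a static benchmark and fixed $m$ it already reaches regret $\bigO(\sqrt T)$ and CCV $\bigO(\sqrt T\log T)$, with a factor $(m+1)^{3/2}$ in its stated bounds. Its proof combines a reduction from memory to delay, an adaptive optimistic method for delayed feedback, and a delayed regret decomposition.

\paragraph{Summary.} Both earlier analyses of \texttt{COCO-M}$^2$ \cite{source,sequel} rest on an adaptive regret bound and a decomposition lemma. The proof of Theorem~\ref{thm:main} uses neither.

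\section{Preliminaries}

\textbf{Notation.} Throughout, $1\le m\le T$ and $T\ge2$, and sums over $t$ run from $m$ to $T$. Norms are Euclidean, logarithms are natural, $z^+=\max\{z,0\}$ and $x_{t-m}^t=(x_{t-m},\dots,x_t)$. The projection onto $\X$ is $\mathcal P_\X$. The memory-less version of $h:\X^{m+1}\to\mathbb R$ is $\hat h(x)=h(x,\dots,x)$.

\paragraph{Background.} The initial points $x_0,\dots,x_m\in\X$ are arbitrary. In round $t$ the learner plays $x_t$ and then observes $f_t,g_t:\X^{m+1}\to\mathbb R$. The benchmark $u$ minimizes $\sum_t\hat f_t$ over the set $\{x\in\X:\hat g_t(x)\le0\text{ for all }t\}$, which is assumed nonempty. The metrics of \texttt{COCO-M}$^2$ are
\[
\R_T^{mc}=\sum_t\big(f_t(x_{t-m}^t)-\hat f_t(u)\big),\qquad
\V_T^{mc}=\sum_t g_t^+(x_{t-m}^t).
\]
In the problem \texttt{COCO-M}, the constraint depends on $x_t$ only, and the CCV is $\V_T^c=\sum_tg_t^+(x_t)$.

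\paragraph{Learning Model \& Assumptions.} We keep the assumptions of \cite{source}, and write $L>0$ for the larger of its two Lipschitz constants.

\begin{assumption}\label{a1}
$\X\subset\mathbb R^d$ is closed and convex, with diameter $D\in(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_t$ and $g_t$ is convex, with $|f_t|\le F$ and $|g_t|\le G$.
\end{assumption}
\begin{assumption}\label{a3}
Each $f_t$ and $g_t$ is $L$-Lipschitz on $\X^{m+1}$.
\end{assumption}

Constants in $\bigO(\cdot)$ may depend on $D,L,F,G$, but not on $m,T,d$. The functions $\hat f_t$ and $\hat g_t^+$ are convex and $K$-Lipschitz, where
\[
K=L\sqrt{m+1}.
\]
As usual, $\nabla\hat f_t$ and $\nabla\hat g_t^+$ denote subgradients of norm at most $K$.

\section{Algorithm Design \& Analysis}\label{sec:design}

Our method and that of \cite{source} are both instances of the update
\begin{equation}\label{eq:update}
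x_{t+1}=\mathcal P_\X(x_t-\eta_t\nabla_t),\qquad
\nabla_t=\nabla\hat f_t(x_t)+w_t\nabla\hat g_t^+(x_t),
\end{equation}
with a step $\eta_t>0$ and a multiplier $w_t\ge0$. We abbreviate
\[
r_t=\hat f_t(x_t)-\hat f_t(u),\qquad v_t=\hat g_t^+(x_t),\qquad
d_t=\|x_t-u\|^2,\qquad s_t=\eta_t\|\nabla_t\|.
\]
The memory-less regret is $\hat R_T=\sum_tr_t$. The memory-less violation is $\hat V_t=v_m+\dots+v_t$, with $\hat V_{m-1}=0$. We begin with two standard facts, in the forms of \cite{zinkevich} and \cite{anava}.

\begin{lemma}[One step]\label{lem:step}
In every round, $\displaystyle r_t+w_tv_t\le\langle\nabla_t,x_t-u\rangle\le\frac{d_t-d_{t+1}+s_t^2}{2\eta_t}$.
\end{lemma}

\begin{lemma}[Cost of memory]\label{lem:memory}
Both $\R_T^{mc}-\hat R_T$ and $\V_T^{mc}-\hat V_T$ are at most $Lm^{3/2}\big(D+\sum_ts_t\big)$.
\end{lemma}

Lemma~\ref{lem:memory} asks for short moves. Algorithm~\ref{alg} guarantees them by taking $\eta_t=\eta/w_t$.

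\begin{algorithm}[ht]
\caption{Constant-step descent with a discounted loss}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step $\eta>0$; set $B=\frac{D^2}{2\eta}+2\eta K^2T$ and $\hat V_{m-1}=0$
\FOR{$t=m$ \TO $T$}
\STATE Play $x_t$; receive $f_t$ and $g_t$
\STATE $\hat V_t\gets\hat V_{t-1}+\hat g_t^+(x_t)$ and $w_t\gets\exp\big(\hat V_t/(2B)\big)$
\STATE $x_{t+1}\gets\mathcal P_\X\Big(x_t-\eta\big(\nabla\hat f_t(x_t)/w_t+\nabla\hat g_t^+(x_t)\big)\Big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Potential]\label{lem:potential}
If all $\hat f_t$ and $\hat g_t$ are convex and $K$-Lipschitz, then Algorithm~\ref{alg} satisfies
\[
s_t\le2\eta K,\qquad \hat R_T\le B,\qquad \hat V_T\le2B\log(2+\sqrt T).
\]
\end{lemma}

The idea is to shift the usual potential of gradient descent so that it stays in $[B,2B]$. A violation $v_t$ lowers it by $v_t$, hence by at least the factor by which the multiplier rises. The product of the two therefore drops by at least $r_t$ in each round.

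\subsection{Problem \texttt{COCO-M}$^2$: Memory in Losses and Constraints}

Adding the bounds of Lemmas~\ref{lem:memory} and~\ref{lem:potential} gives the main result.

\begin{theorem}[Regret and CCV with a constant step]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and run Algorithm~\ref{alg} with $\eta=\frac{D}{2L(m+1)\sqrt T}$, so that $B=(m+2)LD\sqrt T$. Then
\[
\R_T^{mc}\le3B,\qquad \V_T^{mc}\le2B\big(1+\log(2+\sqrt T)\big).
\]
In particular, \eqref{eq:target} holds.
\end{theorem}

\paragraph{Discussion.} The regret improves on \eqref{eq:target} by a factor $\sqrt{m\log T}$. The proof does not use $F$ or $G$. Among bounds of this kind the order $m\sqrt T$ is optimal even without constraints \cite{kumar}, so the constraints cost only a constant factor in regret.

Four steps of the proof in \cite{source} have disappeared: the AdaGrad regret bound, the decomposition lemma, the quadratic inequality for $\hat V_T$, and the logarithmic estimate of the movement. The single chain of inequalities \eqref{eq:chain} takes their place. Unlike the tuning of \cite{source}, Algorithm~\ref{alg} takes an upper bound on $L$ as input. Section~\ref{sec:adaptive} covers the tuning that does not.

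\subsection{Problem \texttt{COCO-M}}

A memory-less constraint is $L$-Lipschitz on $\X$, so it can be scaled up by $\sqrt{m+1}$ before Lemma~\ref{lem:potential} is applied.

\begin{theorem}[Regret and CCV with memory-less constraints]\label{thm:single}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $g_t$ depend on $x_t$ only. Run Algorithm~\ref{alg} with $\sqrt{m+1}\,g_t$ in place of $\hat g_t$ and with $\eta=\frac{D}{2K\sqrt T}$. Then
\[
\R_T^{mc}\le2LD(m+1)^{3/2}\sqrt T,\qquad \V_T^c\le4LD\sqrt T\log(2+\sqrt T).
\]
\end{theorem}

\paragraph{Discussion.} This contains both \cite[Theorem~2]{source}, whose CCV is $\bigO(T^{3/4})$, and the short-window refinement in the appendix of \cite{source}, whose CCV is $\bigO(m^{3/2}\sqrt T\log T)$. No distinction between short and long memory is needed.

\section{Returning to the Adaptive Step}\label{sec:adaptive}

The tuning of \cite[Theorem~1]{source} uses the penalty $\Phi(V)=V^2/\sqrt T$. It is the update \eqref{eq:update} with
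\begin{equation}\label{eq:ada}
w_t=\Phi'(\hat V_t)=\frac{2\hat V_t}{\sqrt T},\qquad
\eta_t=\frac{D}{\sqrt2\,S_t},\qquad
S_t=\Big(\delta_0+\sum_{\tau=m}^t\|\nabla_\tau\|^2\Big)^{1/2}.
\end{equation}
The statement in \cite{source} shows no initial value $\delta_0$, and its proof sets $\delta_0=1$ as a normalization. We treat both $\delta_0=1$ and $\delta_0=0$. In the latter case the iterate stays put while $S_t=0$.

\begin{theorem}[Regret and CCV with the original tuning]\label{thm:adaptive}
Under Assumptions \ref{a1}--\ref{a3}, the tuning \eqref{eq:ada} with $\delta_0=1$ satisfies \eqref{eq:target}. With $\delta_0=0$ it satisfies \eqref{eq:target} with $\log(T+1/\gamma)$ in place of $\log T$, where $\gamma$ is the norm of the first nonzero $\nabla_t$ (and $\gamma=1$ if there is none).
\end{theorem}

The dependence on $\gamma$ cannot be dropped.

\begin{proposition}\label{prop:seed}
For every $T$ there is an instance with $m=1$, $D=2$, $L=\sqrt5$, $F=3$ and $g_t\equiv0$ on which \eqref{eq:ada} with $\delta_0=0$ has regret at least $T-4$.
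\end{proposition}

\paragraph{Discussion.} A positive $\delta_0$ must therefore be read as part of the algorithm in \cite{source}. A related conflict between gradient adaptivity and switching costs was found by Gofer \cite{gofer}. The proof of Theorem~\ref{thm:adaptive} keeps the outline of the original one, but it is self-contained and shorter. One scalar inequality, \eqref{eq:rho}, drives both the potential and the movement bound, and Lemma~\ref{lem:memory} removes the nested sums over windows.

\section{Conclusions}

Discounting the loss, instead of inflating the constraint, lets a constant step handle adversarial constraints. Memory then costs no more regret, up to a constant, than it does without constraints, and the rates of \cite{source} follow from one telescoping sum. The argument does not decide whether the factor $\log T$ in the CCV is needed in a dimension-free bound.

\appendix

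\section{Proofs of Section \ref{sec:design}}

\subsection{Proofs of Lemmas \ref{lem:step}--\ref{lem:potential}}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The first inequality is the convexity of $\hat f_t+w_t\hat g_t^+$, together with $\hat g_t^+(u)=0$. For the second, projection does not increase the distance to $u$, so
\[
d_{t+1}\le\|x_t-\eta_t\nabla_t-u\|^2=d_t-2\eta_t\langle\nabla_t,x_t-u\rangle+s_t^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Replacing $x_{t-m}^t$ by $(x_t,\dots,x_t)$ changes $f_t$ and $g_t^+$ by at most $L\sqrt m\,\Delta_t$, where $\Delta_t=\max_{1\le j\le m}\|x_t-x_{t-j}\|$. In the at most $m$ rounds with $t<2m$ we have $\Delta_t\le D$. For $t\ge2m$ we have $\Delta_t\le s_{t-m}+\dots+s_{t-1}$, because $\|x_{\tau+1}-x_\tau\|\le s_\tau$. Each $s_\tau$ occurs in at most $m$ of these bounds, so $\sum_t\Delta_t\le m\big(D+\sum_ts_t\big)$.
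\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potential}]
Since $w_t\ge1$, we have $s_t\le\eta(K/w_t+K)\le2\eta K$. Put $w_{m-1}=1$, and for $m\le t\le T+1$ define
\[
b_t=B+\frac{d_t}{2\eta}+2\eta K^2(T+1-t)\ \in\ [B,2B].
\]
Lemma~\ref{lem:step} with $\eta_t=\eta/w_t$ gives $r_t+w_tv_t\le w_t(b_t-b_{t+1})$. Using $b_t\le2B$ and then $1-z\le e^{-z}$,
\begin{equation}\label{eq:chain}
r_t+w_tb_{t+1}\ \le\ w_t(b_t-v_t)\ \le\ w_tb_t\Big(1-\frac{v_t}{2B}\Big)\ \le\ w_{t-1}b_t.
\end{equation}
Summing over $t$ yields $\hat R_T+w_Tb_{T+1}\le b_m$, and hence
\[
\hat R_T+Bw_T\le2B.
\]
As $w_T\ge1$, this gives $\hat R_T\le B$. Also $\hat R_T\ge-KDT\ge-B\sqrt T$, since $B\ge2KD\sqrt T$ by the AM--GM inequality. Thus $e^{\hat V_T/(2B)}=w_T\le2+\sqrt T$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:single}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $D$ and $\sum_ts_t\le2\eta KT$ are at most $D\sqrt{T/m}$. The cost in Lemma~\ref{lem:memory} is therefore at most $2LDm\sqrt T\le2B$. Adding it to the bounds of Lemma~\ref{lem:potential} gives the two inequalities.

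The regret bound clearly implies the one in \eqref{eq:target}. For the CCV, $m\sqrt T\log T$ is at most $m^{3/2}\sqrt{T\log T}$ if $m\ge\log T$, and at most $\sqrt T\log^2T=\bigO(T^{3/4})$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
The scaled constraints are $K$-Lipschitz and define the same benchmark, so Lemma~\ref{lem:potential} applies, with $B=2KD\sqrt T$ and $\sum_ts_t\le D\sqrt T$. The CCV bound follows from $\V_T^c=\hat V_T/\sqrt{m+1}$. The regret half of Lemma~\ref{lem:memory}, which uses only the Lipschitz constant of $f_t$, gives
\[
\R_T^{mc}\le2LD\sqrt T\big(\sqrt{m+1}+m^{3/2}\big)\le2LD(m+1)^{3/2}\sqrt T.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:adaptive}}

\subsection{Proof of Theorem \ref{thm:adaptive}}

\begin{proof}
Let $\delta_0=1$, so that $S_{m-1}=1$, and put $\rho_t=S_{t-1}/S_t\le1$. Then
\begin{equation}\label{eq:rho}
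s_t^2=\tfrac12D^2(1-\rho_t^2)\le D^2(1-\rho_t).
\end{equation}

\emph{Potential.} Let $\Psi_t=S_{t-1}(2D^2-d_t)\ge0$. By Lemma~\ref{lem:step}, \eqref{eq:rho} and $D^2\le2D^2-d_t$,
\begin{equation}\label{eq:chain2}
\sqrt2D\,(r_t+w_tv_t)\ \le\ S_t(d_t-d_{t+1})+D^2(S_t-S_{t-1})\ \le\ \Psi_{t+1}-\Psi_t.
\end{equation}
We have $w_tv_t\ge(\hat V_t^2-\hat V_{t-1}^2)/\sqrt T$ and $\|\nabla_t\|\le K(1+w_T)$. Summing \eqref{eq:chain2} therefore gives
\[
\hat R_T+\frac{\hat V_T^2}{\sqrt T}\le\sqrt2DS_T,\qquad\text{where}\quad S_T\le1+K\sqrt T+2K\hat V_T.
\]
Since $2\sqrt2DK\hat V_T\le\hat V_T^2/(2\sqrt T)+4D^2K^2\sqrt T$,
\[
\hat R_T+\frac{\hat V_T^2}{2\sqrt T}\le\sqrt2D(1+K\sqrt T)+4D^2K^2\sqrt T=\bigO(m\sqrt T).
\]
Thus $\hat R_T\le\bigO(m\sqrt T)$, and $\hat R_T\ge-2FT$ gives $\hat V_T=\bigO(T^{3/4}+\sqrt{mT})$. As $m\le T$, it follows that $S_T=\bigO(T^{3/2})$.

\emph{Memory.} By Cauchy--Schwarz, \eqref{eq:rho} and $1-\rho_t\le\log(S_t/S_{t-1})$,
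\[
\sum_ts_t\le\Big(T\sum_ts_t^2\Big)^{1/2}\le D\sqrt{T\log S_T}=\bigO\big(\sqrt{T\log T}\big).
\]
Lemma~\ref{lem:memory} now gives \eqref{eq:target}.

\emph{The case $\delta_0=0$.} While $S_t=0$ we have $\nabla_t=0$, and we set $s_t=0$. Convexity gives $r_t+w_tv_t\le0$ in those rounds, so \eqref{eq:chain2} still holds in every round and the first part is unchanged. The first nonzero gradient has $s_t^2=D^2/2$, and the later rounds contribute at most $D^2\log(S_T/\gamma)$ to $\sum_ts_t^2$. Hence $\sum_ts_t^2=\bigO(\log(T+1/\gamma))$, and we conclude as before.
\end{proof}

\subsection{Proof of Proposition \ref{prop:seed}}

\begin{proof}
Take $\X=[-1,1]$ and $f_t(y,x)=|x-y|+(-1)^t2^{t-T}x$. Then $\nabla_t=(-1)^t2^{t-T}$ and $S_t^2\le\frac43\nabla_t^2$, so $s_t=\sqrt2\,|\nabla_t|/S_t>1$. The steps alternate in direction. A step to the right ends in $[0,1]$, so the next step moves at least $1$ to the left, and symmetrically. Thus $|x_t-x_{t-1}|\ge1$ for $3\le t\le T$. The linear terms sum to at least $-2$, while the fixed decision $0$ has total loss $0$. The regret is therefore at least $T-4$.
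\end{proof}

\end{document}
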